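# MINIMAX RATES OF ESTIMATION BY OBSERVATIONS WITH AN ASYMMETRIC ADMIXTURE

Claude

*Autonomous unpublished manuscript*

A sample is drawn from a mixture of an unknown symmetric density and a known admixture. The center and the weight of the symmetric component are unknown. At a fixed regular point of this model, the center can be estimated at the rate $N^{-1/2}$ and a twice differentiable density at the rate $N^{-2/5}$. We show that these rates need not be attainable uniformly, even if the model is identifiable, the weight is bounded away from 0 and 1, and the means of the components are separated. Under explicit conditions on the admixture and on the range of the center, we express the minimax risks, up to constant factors and a constant rescaling of $N$, through the asymmetry of the admixture wrapped on short circles. For centers sufficiently far to the left, the rate is a slow power of $N$ for gamma admixtures with shape greater than 3, and $1/\ln N$ for the Gumbel admixture. In one example the exact constant is found.

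2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 62C20.

*Key words and phrases.* mixture, symmetric density, minimax rate, estimating equation, wrapped distribution.

## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be independent observations with the probability density function (pdf)

$$\psi(x)=pf(x-a)+(1-p)f_0(x).\tag{1}$$

The admixture pdf $f_0$ is known and has mean $m_0$. The weight $p$, the center $a$ and the even pdf $f$ are to be estimated.

The model is due to Bordes, Delmas and Vandekerkhove [1]. Asymptotically normal estimates of the Euclidean parameters were obtained in [2, 3], and efficiency was studied in [4]. Sugakova [5] proved that a plug-in kernel estimate of $f$ is asymptotically normal at the rate $N^{-2/5}$, with the same limit as for known $a$ and $p$. See [6] for a refinement and [7] for a survey. These theorems concern a fixed regular point of the model.

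Uniform results are available for related models. For a mixture of two shifts of one symmetric pdf, the rate of direct density estimation is retained [8]. In parametric mixtures, the rates deteriorate when components merge or vanish [9, 10]. We know of no published minimax rates for (1).

We ask whether ignorance of $a$ and $p$ is harmless *uniformly* in $f$ when the components can neither merge nor vanish. In general it is not. For a class of admixtures and ranges of $a$ described in Section 3, we determine the minimax rate and construct an estimate that attains it. The rate depends on the characteristic function of $f_0$ at high frequencies, as in deconvolution [11], although (1) contains no convolution with $f_0$.

The frequencies $j\pi/|b-a|$ used below already occur in the identifiability argument of [1] for symmetric $f_0$. We also use two general ideas: describing a risk by a modulus of continuity [12], and choosing among candidates by pairwise tests [13].

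## 2. Statement of the Problem

Fix $\rho\in(0,1/2)$, $L>0$ and a compact interval $J$ of positive length. Let $\Theta$ be the set of $\theta=(p,a,f)$ such that $p\in[\rho,1-\rho]$, $a\in J$, and $f$ is an even, twice continuously differentiable pdf with

$$\|f''\|_\infty\le L,\qquad \|f''\|_1\le L,\qquad \int x^6f(x)\,dx\le L.$$

For a fixed level $\eta\in(0,1/2)$, define the minimax risk

$$r_N^a=\inf\Big\{r:\ \sup_{\theta\in\Theta}\mathbf P_\theta\{|\hat a-a|>r\}\le\eta\ \text{ for some estimate }\hat a\Big\}.$$

The risks $r_N^p$ and $r_N^f$ are defined in the same way, with the losses $|\hat p-p|$ and $\|\hat f-f\|_2$.

For distinct $a,b$, put $\delta=|b-a|$, $\tau=\pi/\delta$, and

$$s_j=\int\sin\big(j\tau(x-a)\big)f_0(x)\,dx,\qquad A(a,b)=\Big(\sum_{j\ge1}s_j^2\Big)^{1/2}.\tag{2}$$

Thus $A(a,b)$ measures the asymmetry about $a$ of the admixture wrapped on a circle of length $2\delta$. The risks will be expressed through

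$$\omega(\varepsilon)=\sup\{|b-a|:\ a,b\in J,\ a\ne b,\ |b-a|\,A(a,b)\le\varepsilon\}.\tag{3}$$

If $A(a,b)>0$, let

$$g_{a,b}(x)=\frac1{A(a,b)}\sum_{j\ge1}s_j\sin\big(j\tau(x-a)\big).$$

This function is odd about both $a$ and $b$, and $\int g_{a,b}f_0=A(a,b)$. Neither $A$ nor $g$ changes when $a$ and $b$ are interchanged.

Our estimate starts from the estimating equation of [2, 5] with the pair $(x,x^3)$. Let $n=[N/2]$ and

$$\hat h(\alpha)=\frac1n\sum_{j=1}^n\big((\xi_j-\alpha)G_2(\alpha)-(\xi_j-\alpha)^3G_1(\alpha)\big),\qquad \hat p(\alpha)=\frac{n^{-1}\sum_{j\le n}\xi_j-m_0}{\alpha-m_0},$$

where $G_1(\alpha)=m_0-\alpha$ and $G_2(\alpha)=\int(x-\alpha)^3f_0(x)\,dx$. Almost surely, $\hat h$ is a cubic polynomial. We choose among its roots with the rest of the sample. Fix $\lambda\ge1$ and put $\varepsilon_N=\lambda N^{-1/2}$.

1. For each complex root of $\hat h$ within distance $N^{-1/5}$ of $J$, call the nearest point of $J$ a *candidate*.

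2. For distinct candidates $\alpha,\alpha'$, compute
$$e(\alpha,\alpha')=\Big|\frac1{N-n}\sum_{j>n}g_{\alpha,\alpha'}(\xi_j)-(1-\hat p(\alpha))A(\alpha,\alpha')\Big|.$$
We say that $\alpha'$ *rejects* $\alpha$ if $e(\alpha,\alpha')>e(\alpha',\alpha)+\varepsilon_N$.

3. Let $\hat a_N$ be the midpoint of the smallest and the largest unrejected candidates, or the midpoint of $J$ if there are none. Let $\hat p_N$ be the point of $[\rho,1-\rho]$ nearest to $\hat p(\hat a_N)$.

Finally, let $\hat\psi_N$ be the kernel estimate of $\psi$ with bandwidth $N^{-1/5}$, whose kernel is a bounded, even, compactly supported pdf. As in [5], set

$$\hat f_N(x)=\frac{\hat\psi_N(x+\hat a_N)-(1-\hat p_N)f_0(x+\hat a_N)}{\hat p_N},\qquad \tilde f_N(x)=\frac{\hat f_N(x)+\hat f_N(-x)}2.\tag{4}$$

## 3. Main results

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$, $\theta$ or $\lambda$. We write $u_N\asymp v_N$ if $c\le u_N/v_N\le C$ for large $N$.

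Let $F_0$, $\sigma_0^2$ and $\kappa$ be the distribution function, the variance and the third central moment of the admixture. Put

$$a_*=m_0-(\kappa/2)^{1/3},\qquad q_\alpha(x)=\frac{F_0(\alpha+x)+F_0(\alpha-x)-1}{2(\alpha-m_0)}.\tag{5}$$

The function $q_\alpha$ is even and has integral 1, but it may take negative values. Our assumptions are as follows.

(i) Smoothness and tails: $f_0$ is twice continuously differentiable, and $|f_0^{(j)}(x)|\le C(1+|x|)^{-9}$ for $j=0,1,2$.

(ii) Range of the center: $m_0\notin J$ and $a_*\notin J$.

(iii) Asymmetry: $A(a,b)>0$ for all distinct $a,b\in J$.

(iv) Positivity: for some $x_0\ge0$, every $q_\alpha$ with $\alpha\in J$ is positive on $[0,x_0]$ and nonincreasing on $[x_0,\infty)$.

*Remark* 3.1. Under (i)–(iii), the model is identifiable. Suppose that two parameter points give the same $\psi$. If their centers $a,b$ differ, integrating $g_{a,b}$ shows that their weights coincide, and then the mean of $\psi$ forces $a=b$. Once the centers agree, the mean determines $p$, and hence $f$.

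**Theorem 3.1.** *Let (i)–(iii) hold, $\lambda\ge1$ and $N\ge N_0(\lambda)$. For every $\theta\in\Theta$, with probability at least $1-C\lambda^{-2}$,*

$$|\hat a_N-a|\le\tfrac12\,\omega(C\varepsilon_N)+C\sqrt{\varepsilon_N},\qquad |\hat p_N-p|+\|\tilde f_N-f\|_2\le C\omega(C\varepsilon_N).$$

*If, in addition, $\big|\int x^2(f-q_a)\,dx\big|\ge\gamma>0$ and $N\ge N_0(\lambda,\gamma)$, then on the same event*

$$|\hat a_N-a|+|\hat p_N-p|\le C_\gamma\lambda N^{-1/2},\qquad \|\tilde f_N-f\|_2\le C_\gamma\lambda N^{-2/5}.$$

So the estimate keeps the classical rates where the moment equation is nondegenerate. Under (iv), its worst-case rate cannot be improved.

**Theorem 3.2.** *Let (i)–(iv) hold and $L\ge L_0(f_0,J)$. Then, for large $N$,*

$$\tfrac12\,\omega(cN^{-1/2})\le r_N^a\le\big(\tfrac12+o(1)\big)\,\omega(CN^{-1/2}),$$

*and both $r_N^p$ and $r_N^f$ lie between $c\,\omega(cN^{-1/2})$ and $C\omega(CN^{-1/2})$. In particular, all three risks tend to zero and are at least $cN^{-1/6}$.*

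Some positivity of $q_\alpha$ is necessary for this slowdown.

**Theorem 3.3.** *Let (i) hold and $m_0\notin J$. If every $q_\alpha$, $\alpha\in J$, takes a negative value, then $r_N^a+r_N^p\le CN^{-1/2}$ and $r_N^f\le CN^{-2/5}$.*

The modulus $\omega$ can be evaluated for standard admixtures.

**Theorem 3.4.** *Let $L\ge L_0(f_0,J)$, and let $r_N$ be any of the three risks.*

*1) Let $f_0(x)=x^{\beta-1}e^{-x}/\Gamma(\beta)$, $x>0$, with $\beta>3$. If $J\subset(-\infty,\beta-\beta^{1/3})$, then*

$$r_N\asymp\begin{cases}N^{-1/(2\beta+4)},&\beta\text{ an even integer},\\ N^{-1/(2\beta+2)},&\text{otherwise}.\end{cases}$$

*If $J\subset(\beta,\infty)$, then the bounds of Theorem 3.3 hold.*

*2) If $F_0(x)=\exp(-e^{-x})$ and $J\subset(-\infty,-1/2]$, then $r_N\asymp1/\ln N$.*

*3) If $F_0(x)=(1+e^{-x})^{-2}$ and $J\subset(-\infty,0)$, then $r_N\asymp1/\ln N$, and*

$$\lim_{N\to\infty}r_N^a\ln N=2\pi^2.$$

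For example, after a change of scale, the first case of part 1 gives the rate $N^{-1/12}$ for a $\chi^2_8$ admixture and $N^{-1/11}$ for a $\chi^2_9$ admixture.

*Remark* 3.2. For a smooth odd $g$ for which integration by parts is valid,

$$\int g'q_a=(m_0-a)^{-1}\int g(x-a)f_0(x)\,dx.$$

Hence, at $f=q_a$, the nondegeneracy condition in assumption (iii) of [5] fails for every pair of such estimating functions. Deleting the degenerate points from $\Theta$ does not improve the rates. By (6) and (14) below, both points used for the lower bound satisfy $\int x^2(f-q_a)\,dx\ne0$.

*Remark* 3.3. If $f_0$ is symmetric, then $A(a,b)=0$ whenever $a-m_0$ is an integer multiple of $b-a$, so (iii) fails. Lemma 4.2 then produces non-identifiable pairs of the kind found in [1]. We do not determine the minimax rate in the cases outside Theorems 3.2 and 3.3, for instance when some $q_\alpha$ is a pdf but (iv) fails.

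## 4. Proofs of results

Until the proof of Theorem 3.4, we shift the origin so that $m_0=0$. Then $2\alpha q_\alpha'(x)=f_0(\alpha+x)-f_0(\alpha-x)$. Integration by parts gives $\int q_\alpha=1$ and

$$v(\alpha):=\int x^2q_\alpha(x)\,dx=\sigma_0^2+\frac{\alpha^2}3-\frac\kappa{3\alpha},\qquad v'(\alpha)=\frac{2(\alpha^3-a_*^3)}{3\alpha^2}.\tag{6}$$

Since $|s_j|\le\|f_0''\|_1(j\tau)^{-2}$, the function $A$ is continuous off the diagonal, and

$$A(a,b)\le C|b-a|^2,\qquad \omega(\varepsilon)\ge c\varepsilon^{1/3}\ \text{ for small }\varepsilon.\tag{7}$$

Under (iii), compactness shows that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

The identity $f'(x)=f(x+1)-f(x)-\int_0^1(1-t)f''(x+t)\,dt$ gives $\|f'\|_1\le2+L$. Consequently, $\psi$, $\psi'$ and $\psi''$ are bounded in $L_1$ and $L_\infty$, uniformly on $\Theta$. For any estimates $\hat a_N\in J$ and $\hat p_N\ge\rho$, formula (4) therefore yields

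$$\|\tilde f_N-f\|_2\le\|\hat f_N-f\|_2\le C\big(\|\hat\psi_N-\psi\|_2+|\hat a_N-a|+|\hat p_N-p|\big).\tag{8}$$

The usual bias and variance bounds [14, Section 1.2] give $E\|\hat\psi_N-\psi\|_2^2\le CN^{-4/5}$, whence

$$\mathbf P_\theta\{\|\hat\psi_N-\psi\|_2>\lambda N^{-2/5}\}\le C\lambda^{-2}.\tag{9}$$

*Proof of Theorem 3.1.* We first bound the variance of the test statistics and the bias caused by an error in the center.

**Lemma 4.1.** *Let $\alpha,\alpha'\in J$ be distinct, $\delta=|\alpha-\alpha'|$ and $g=g_{\alpha,\alpha'}$. For every $\theta\in\Theta$,*

$$\int g^2\psi\le C,\qquad \Big|\int g(x)f(x-a)\,dx\Big|\le\sqrt2\,L\,\delta\,|a-\alpha|.$$

*Proof.* The function $g$ has period $2\delta$. Over one period, $\int g=0$ and $\int g^2=\delta$. Also, $2\delta\sum_k\psi(x+2k\delta)\le1+2\delta\|\psi'\|_1$. This proves the first bound.

By the Cauchy–Schwarz inequality, $g$ has a primitive bounded by $\sqrt2\,\delta$. Since $\int g(x)f(x-\alpha)\,dx=0$, integration by parts bounds the second integral by $\sqrt2\,\delta\,\|f'(\cdot-a)-f'(\cdot-\alpha)\|_1$. The last norm is at most $L|a-\alpha|$. □

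Write $\varepsilon=\varepsilon_N$ and $\hat m_k=n^{-1}\sum_{j\le n}\xi_j^k$. Let $\nu\in(0,1]$ be a constant to be chosen below; until then, $c$ and $C$ do not depend on it. Consider the event on which

- $|\hat m_k-E\hat m_k|\le\nu\varepsilon$ for $k=1,2,3$;
- each of the at most three averages in Step 2 is within $\nu\varepsilon$ of its conditional mean given $\xi_1,\dots,\xi_n$.

By Chebyshev's inequality and Lemma 4.1, its probability is at least $1-C(\nu\lambda)^{-2}$. We work on this event and take $N$ large. Since $E\hat m_1=pa$, we have $|\hat m_1|\ge c$.

Expanding $\hat h$, we obtain

$$\hat h(\alpha)=2\hat m_1\alpha^3+3(\sigma_0^2-\hat m_2)\alpha^2+(\hat m_3-\kappa-3\sigma_0^2\hat m_1)\alpha+\kappa\hat m_1.$$

Number its roots $z_1,z_2,z_3$ so that the distances $d_i=|z_i-a|$ are nondecreasing. Their product is not random: $z_1z_2z_3=-\kappa/2=a_*^3$. By (ii),

$$c\le|z_1z_2z_3-a^3|\le(|a|+d_3)^3-|a|^3,$$

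so $d_3\ge c$. The symmetry of $f$ gives $E\hat h(a)=0$, and hence $2|\hat m_1|d_1d_2d_3=|\hat h(a)|\le C\nu\varepsilon$. It follows that

$$d_1d_2\le C\nu\varepsilon,\qquad d_1\le C\sqrt\varepsilon<N^{-1/5}.\tag{10}$$

Let $\alpha_i$ be the candidate produced by $z_i$, if there is one. By (10), $\alpha_1$ exists. Projection on $J$ does not increase the distance to $a$, so $|\alpha_i-a|\le d_i$.

Take a candidate $\alpha'\ne\alpha_1$, and put $\delta=|\alpha'-\alpha_1|$ and $A=A(\alpha_1,\alpha')$. The conditional mean of the corresponding average is $p\int g_{\alpha_1,\alpha'}(x)f(x-a)\,dx+(1-p)A$. Moreover,

$$|\hat p(\alpha_1)-p|\le C(\nu\varepsilon+d_1),\qquad |\hat p(\alpha_1)-\hat p(\alpha')|\ge c\delta.$$

Lemma 4.1 and (7) now give

$$e(\alpha_1,\alpha')\le C(\nu\varepsilon+d_1\delta),\qquad e(\alpha',\alpha_1)\ge c\delta A-e(\alpha_1,\alpha').\tag{11}$$

If $\alpha_3$ exists, then $|\alpha_3-\alpha_1|\ge d_3-N^{-1/5}-d_1\ge c$. For $\alpha'=\alpha_3$, we thus have $\delta A\ge c$ by (iii), whereas $e(\alpha_1,\alpha_3)\le C\sqrt\varepsilon$. So $\alpha_1$ rejects $\alpha_3$, and $\alpha_3$ does not reject $\alpha_1$.

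If $\alpha'=\alpha_2$, then $\delta\le2d_2$. By (10) and (11), $e(\alpha_1,\alpha_2)\le C\nu\varepsilon$. Fix $\nu$ so that this is at most $\varepsilon$. Then $\alpha_2$ does not reject $\alpha_1$. If $\alpha_2$ is itself unrejected, (11) gives $c\delta A\le3\varepsilon$, and hence $\delta\le\omega(C\varepsilon)$.

Thus $\alpha_1$ is unrejected, and at most one other candidate remains, within $\omega(C\varepsilon)$ of it. Therefore $|\hat a_N-a|\le d_1+\omega(C\varepsilon)/2$. Also, $|\hat p_N-p|\le C(|\hat a_N-a|+\varepsilon)$. Together with (7)–(10), this proves the first assertion.

For the second assertion, differentiation gives

$$E\hat h'(a)=-3pa\Big(\int x^2f\,dx-v(a)\Big).$$

Hence $c\gamma\le|\hat h'(a)|\le6|\hat m_1|d_2d_3$ for large $N$. The coefficients of $\hat h/\hat m_1$ are bounded, so $d_3\le C$ and $d_2\ge c\gamma$. By (10), $d_1\le C\varepsilon/\gamma$. The candidate $\alpha_2$, if present, is now rejected for the same reason as $\alpha_3$. Thus $\hat a_N=\alpha_1$, and (8), (9) complete the proof. □

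*Proof of Theorem 3.2.* The upper bounds follow from (7) and Theorem 3.1 with a sufficiently large fixed $\lambda$. The lower bounds rest on the following construction.

**Lemma 4.2.** *Let (i), (ii), (iv) hold and $L\ge L_0(f_0,J)$. There is $\delta_0>0$ such that, for all $a,b\in J$ with $0<\delta=b-a\le\delta_0$, the set $\Theta$ contains points $(p_1,a,f_1)$ and $(p_2,b,f_2)$ with*

$$|p_1-p_2|\ge c\delta,\qquad\|f_1-f_2\|_2\ge c\delta,\qquad \int\frac{(\psi_1-\psi_2)^2}{\psi_2}\le C\delta^2A(a,b)^2.$$

*Here $\psi_1,\psi_2$ are the corresponding mixtures, and $0/0=0$.*

*Proof.* The constants in this proof do not depend on $L$. By (iv) and compactness, there is $\ell\in(0,1]$ such that $q_\alpha(y)\ge c$ for $|y|\le x_0+2\ell$ and $\alpha\in J$. We take $\delta_0\le\ell$. Fix a smooth function $w:\mathbb R\to[0,1]$ with $w(y)+w(-y)=1$ and $w(y)=1$ for $y\ge\ell$. For $\alpha\in\{a,b\}$, define

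$$S_\alpha(y)=-2\delta\sum_{k\ge0}q_\alpha'\big(y+(2k+1)\delta\big),\qquad u_\alpha(y)=w(y)S_\alpha(y)+w(-y)S_\alpha(-y).\tag{12}$$

The sum $S_\alpha(y)$ is the midpoint rule with step $2\delta$ for the integral $q_\alpha(y)=-\int_y^\infty q_\alpha'$. By (i), the first three derivatives of $q_\alpha$ are bounded by $C(1+|y|)^{-9}$. The error on each step is at most $C\delta^3$ times the maximum of $|q_\alpha'''|$ on that step. Only the values of $S_\alpha$ on $[-1,\infty)$ enter $u_\alpha$. Therefore $u_\alpha$ is even and twice continuously differentiable, and

$$|u_\alpha(y)-q_\alpha(y)|\le\frac{C\delta^2}{(1+|y|)^8},\qquad |u_\alpha^{(j)}(y)|\le\frac C{(1+|y|)^8},\quad j=0,1,2.\tag{13}$$

For small $\delta_0$, it follows that $u_\alpha(y)\ge c$ when $|y|\le x_0+2\ell$. For $y\ge x_0+\ell$, we have $u_\alpha(y)=S_\alpha(y)\ge0$ by (iv). So $u_\alpha\ge0$ everywhere, and $I_\alpha:=\int u_\alpha=1+O(\delta^2)$. Set

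$$f_1=\frac{u_b}{I_b},\qquad p_1=\frac{bI_b}{2a},\qquad f_2=\frac{u_a}{I_a},\qquad p_2=\frac{I_a}2.$$

Both weights equal $1/2+O(\delta)$. By (13), both parameter points lie in $\Theta$ if $L_0$ is large and $\delta_0$ is small. Furthermore, $p_1-p_2=\delta/(2a)+O(\delta^2)$, and

$$|f_1(y)-q_b(y)|+|f_2(y)-q_a(y)|\le C\delta^2(1+|y|)^{-8}.\tag{14}$$

The map $\alpha\mapsto q_\alpha$ is twice continuously differentiable from $J$ to $L_2$. Its derivative never vanishes, because $\int x^2\partial_\alpha q_\alpha\,dx=v'(\alpha)\ne0$ by (6) and (ii). Hence $\|q_a-q_b\|_2\ge c\delta$ for small $\delta$, and (14) gives $\|f_1-f_2\|_2\ge c\delta$.

It remains to compare the mixtures. Fix $x$ and write $D_k=\delta f_0(x+2k\delta)$ and $E_k=\delta f_0(2a-x-2k\delta)$. Substitution in (12) gives

$$bS_b(x-a)=\sum_{k\ge0}E_k-\sum_{k\ge1}D_k,\qquad bS_b(a-x)=\sum_{k\le0}D_k-\sum_{k\le-1}E_k,$$

$$aS_a(x-b)=\sum_{k\ge0}E_k-\sum_{k\ge0}D_k,\qquad aS_a(b-x)=\sum_{k\le-1}D_k-\sum_{k\le-1}E_k.$$

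Put $W(x)=\sum_{k\in\mathbb Z}(D_k-E_k)$. Then

$$bu_b(x-a)=bS_b(a-x)-w(x-a)W(x),\qquad au_a(x-b)=aS_a(b-x)-w(x-b)W(x).$$

Subtracting, we obtain

$$p_1f_1(x-a)-p_2f_2(x-b)=\frac{\delta f_0(x)-R(x)}{2a},\qquad R(x)=\big(w(x-a)-w(x-b)\big)W(x).$$

Integration gives $p_1-p_2=(\delta-\int R)/(2a)$. Consequently,

$$\psi_1-\psi_2=\frac1{2a}\Big(f_0\int R-R\Big).\tag{15}$$

The function $W$ has period $2\delta$ and is odd about $a$. Its Fourier series is $2\sum_{j\ge1}s_j\sin(j\tau(x-a))$, so its mean square over a period is $2A(a,b)^2$. The other factor of $R$ is bounded by $C\delta$ and vanishes outside $[b-2\ell,b+2\ell]$. Hence $\|R\|_1+\|R\|_2\le C\delta A(a,b)$. Finally, $\psi_2\ge c$ on that interval and $\psi_2\ge\rho f_0$ everywhere. The required bound follows from (15). □

We now apply Le Cam's two-point argument. Take any $a<b$ in $J$ with $(b-a)A(a,b)\le c_0N^{-1/2}$. Since $\omega(\varepsilon)\to0$, all such pairs satisfy $b-a\le\delta_0$ for large $N$. Let $P_1,P_2$ be the laws of the sample at the two points of Lemma 4.2. Their $\chi^2$-divergence is at most

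$$(1+Cc_0^2/N)^N-1\le e^{Cc_0^2}-1.$$

For small $c_0$, their total variation distance is therefore less than $1-2\eta$.

Suppose that an estimate of the center had error at most $r<(b-a)/2$ with probability at least $1-\eta$ under both laws. The event $\{|\hat a-a|\le r\}$ would then have probability at least $1-\eta$ under $P_1$ and at most $\eta$ under $P_2$, which is impossible. Thus $r_N^a\ge(b-a)/2$. The same argument gives $r_N^p\ge c(b-a)$ and $r_N^f\ge c(b-a)$. Taking the supremum over the pairs proves the lower bounds, and (7) gives the bound $cN^{-1/6}$. □

*Proof of Theorem 3.3.* Take two points $(p_1,a,f_1)$ and $(p_2,b,f_2)$ of $\Theta$. Let $\Psi_1,\Psi_2$ be the distribution functions of their mixtures, and put $\bar f(x)=\frac12\int_{-1}^1f_1(x+t(b-a))\,dt$. By symmetry,

$$\Psi_1(b+x)+\Psi_1(b-x)-1=2p_1(b-a)\bar f(x)+2(1-p_1)bq_b(x),$$

$$\Psi_2(b+x)+\Psi_2(b-x)-1=2(1-p_2)bq_b(x).$$

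Hence

$$\|\Psi_1-\Psi_2\|_\infty\ge\|p_1(b-a)\bar f+(p_2-p_1)bq_b\|_\infty.\tag{16}$$

All the functions $\bar f$ belong to the set $\mathcal K$ of pdfs whose second moment and Lipschitz constant are bounded by a fixed $C$. This set is compact in the uniform norm. Indeed, its members are equicontinuous and vanish at infinity uniformly, and the moment bound prevents loss of mass in the limit.

The continuous function $(s,t,k,b)\mapsto\|sk+tq_b\|_\infty$ has no zero on the compact set $\{|s|+|t|=1\}\times\mathcal K\times J$. At a zero, integration would give $s=-t$, and so $q_b=k\ge0$, contrary to the hypothesis. Therefore (16) implies

$$\|\Psi_1-\Psi_2\|_\infty\ge c\big(|a-b|+|p_1-p_2|\big).\tag{17}$$

Let $\hat\Psi_N$ be the empirical distribution function. Choose a parameter point whose mixture minimizes the uniform distance to $\hat\Psi_N$ to within $N^{-1/2}$. A countable dense family of mixtures suffices, so the choice can be made measurably. By (17), the errors in $a$ and $p$ are at most $C(\|\hat\Psi_N-\Psi\|_\infty+N^{-1/2})$, where $\Psi$ is the true distribution function. It remains to apply (8), (9) and the Dvoretzky–Kiefer–Wolfowitz inequality [15],

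$$\mathbf P\{\sqrt N\|\hat\Psi_N-\Psi\|_\infty>t\}\le2e^{-2t^2}.\qquad\square$$

*Proof of Theorem 3.4.* We return to the original coordinates. All three admixtures satisfy (i). Their characteristic functions $\varphi_0$ and constants are as follows.

| Case | $\varphi_0(t)$ | $m_0$ | $\kappa$ | $a_*$ |
|---|---|---|---|---|
| 1 | $(1-it)^{-\beta}$ | $\beta$ | $2\beta$ | $\beta-\beta^{1/3}$ |
| 2 | $\Gamma(1-it)$ | $0.577\ldots$ | $2\zeta(3)$ | $-0.486\ldots$ |
| 3 | $(1+it)\pi t/\sinh\pi t$ | $1$ | $2$ | $0$ |

In case 1 with $J\subset(\beta,\infty)$, we have $q_\alpha(x)<0$ for $x>\alpha$, so Theorem 3.3 applies. For the remaining intervals, (ii) is clear from the table.

To verify (iv) with $x_0=0$, it suffices to show that $f_0(\alpha+x)\ge f_0(\alpha-x)$ for $x\ge0$. Then $q_\alpha$ is nonincreasing on $[0,\infty)$, and $q_\alpha(0)>0$ because $\int q_\alpha=1$.

- In case 1, only $0<x<\alpha$ needs checking. Since $\alpha<\beta-1$, we have $(\beta-1)\ln\frac{\alpha+x}{\alpha-x}\ge2(\beta-1)x/\alpha\ge2x$.
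- In case 2, $\ln\big(f_0(\alpha+x)/f_0(\alpha-x)\big)=2e^{-\alpha}\sinh x-2x\ge0$.
- In case 3, $f_0=2\Lambda\Lambda'$, where $\Lambda$ is the logistic distribution function. Here $\Lambda$ is increasing, $\Lambda'$ is even and unimodal, and $|\alpha+x|\le|\alpha-x|$.

In all three cases $\varphi_0$ has no zeros. Write $\varphi_0=|\varphi_0|e^{i\vartheta}$ with $\vartheta$ continuous and $\vartheta(0)=0$. Then

$$s_j=|\varphi_0(j\tau)|\sin\phi_j,\qquad \phi_j=\vartheta(j\tau)-j\tau a.$$

We have $\vartheta(t)=\beta\arctan t$ in case 1 and $\vartheta(t)=\arctan t$ in case 3. In case 2, $\vartheta''(t)=-\sum_{k\ge1}2kt(k^2+t^2)^{-2}$. Thus $\vartheta''$ is always negative on $(0,\infty)$ and tends to zero at infinity. The second differences of the sequence $\phi_j$ are therefore nonzero and tend to zero. So the $\phi_j$ cannot all lie in $\pi\mathbb Z$, which proves (iii).

By Theorem 3.2, it remains to evaluate $A_{\min}(\delta)=\min\{A(a,a+\delta):a,a+\delta\in J\}$ as $\delta\to0$. Let $n_1,\dots,n_m$ be fixed integers with $\sum jn_j=0$. Then

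$$\Delta:=\sum n_j\phi_j=\sum n_j\vartheta(j\tau)$$

does not depend on $a$, and $|\sin\Delta|\le\sum|n_j||\sin\phi_j|$. Since $|\varphi_0|$ is eventually decreasing, we obtain for small $\delta$

$$A_{\min}(\delta)\ge c\,|\varphi_0(m\tau)|\,|\sin\Delta|.\tag{18}$$

*Case 1.* Take

$$\Delta=\vartheta(2\tau)-2\vartheta(\tau)=-\frac{\beta\pi}2+\frac{3\beta}{2\tau}+O(\tau^{-3}).$$

If $\beta$ is not an even integer, (18) and the bound $|s_j|\le(j\tau)^{-\beta}$ give $A_{\min}(\delta)\asymp\delta^\beta$. Hence $\omega(\varepsilon)\asymp\varepsilon^{1/(\beta+1)}$.

If $\beta$ is even, (18) gives $A_{\min}(\delta)\ge c\delta^{\beta+1}$. For small $\delta$, we can choose $a\in\delta\mathbb Z$ with $a,a+\delta\in J$. Then $|\sin\phi_j|\le\beta/(j\tau)$, so $A_{\min}(\delta)\le C\delta^{\beta+1}$. Hence $\omega(\varepsilon)\asymp\varepsilon^{1/(\beta+2)}$.

*Case 2.* Stirling's formula gives $\vartheta(t)=-t\ln t+t-\pi/4+O(1/t)$. Therefore

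$$\Delta=\vartheta(4\tau)-4\vartheta(2\tau)+4\vartheta(\tau)\to-\pi/4.$$

Since $|\varphi_0(t)|^2=\pi t/\sinh\pi t$, we get $c|\varphi_0(4\tau)|\le A_{\min}(\delta)\le C|\varphi_0(\tau)|$. Hence $-\ln A_{\min}(\delta)\asymp1/\delta$ and $\omega(\varepsilon)\asymp1/\ln(1/\varepsilon)$.

*Case 3.* Here $\vartheta(2\tau)-2\vartheta(\tau)\to-\pi/2$, so $A_{\min}(\delta)\ge c|\varphi_0(2\tau)|$. The points $a$ with $\sin\phi_1=0$ form an arithmetic progression with step $\delta$. Choosing one of them with $a,a+\delta\in J$ gives $A_{\min}(\delta)\le C|\varphi_0(2\tau)|$. Thus

$$\delta A_{\min}(\delta)=\exp\Big(-\frac{2\pi^2+o(1)}\delta\Big),\qquad \omega(\varepsilon)\sim\frac{2\pi^2}{\ln(1/\varepsilon)}.$$

Both bounds for $r_N^a$ in Theorem 3.2 are then asymptotic to $2\pi^2/\ln N$. □
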